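# The Optimal Misfit-Gain Inequality for Mixtures of $k$ Strong Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a strong model is trained on the labels of a weak model, its gain over the weak model can be bounded below by the misfit between the two. For classification with $c$ classes and a non-convex strong class, Mulgund and Pabbaraju proved such an inequality for mixtures of $k$ strong models. Their error term is $O(\rho^{3/2}\sqrt{c/k})$, where $\rho$ measures how close the strong models come to predicting probability zero. We determine the best possible error term exactly, for every $k$, every $c$, and every prescribed lower bound on the predicted probabilities. It is attained by an unweighted average of $k$ models that is locally optimal for an explicit objective. For cross-entropy, under the same hypotheses as before, the error becomes $\frac{c-1}{k}+\frac{c}{k+1}\log(1+\rho/k)$. We also determine, up to absolute constants, the worst-case error of the original method of minimizing the misfit. It too decays as $1/k$, but it depends polynomially on $\rho$ and is therefore suboptimal. Finally, smoothing the mixture removes the regularization hypothesis, with error $\log(1+c/k)$.

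## 1 Introduction

Weak-to-strong generalization [3] occurs when a capable student, supervised only by a less capable teacher, ends up more accurate than that teacher. One explanation is geometric. If the student's class is convex and contains the target, then projecting the teacher onto the class moves it closer to the target. The *gain* in loss is at least the *misfit*, the divergence between student and teacher. Charikar, Pabbaraju and Shiragur [5] proved this for the squared loss, and Mulgund and Pabbaraju [14] proved it for Bregman divergences. The bound is useful because misfit can be measured without true labels.

Classes of softmax heads are not convex. For this reason, [14] minimize the reverse KL misfit over mixtures of $k$ heads. Their main result (Theorem 4.3 there, and its multi-class version) shows that the gain is at least the misfit minus
$$O\big(\rho^{3/2}\sqrt{c/k}\big),\qquad \rho:=\max_{y\in[c]}\mathbb E\Big[\sup_{f\in\mathcal F}1/f_y(X)\Big].$$
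They ask whether this rate is tight, and suggest from numerical evidence that $\rho^{3/2}$ can be lowered to $\rho$. The dependence on $\rho$ matters: it is always at least $c$, and for softmax heads it can be exponential in the size of the logits.

In this work we find the optimal error term, with upper and lower bounds that are equal (Theorem 4.1). The result covers a family of Bregman divergences that includes the KL divergence and the squared loss. For cross-entropy the error is at most
$$\frac{c-1}{k}+\frac{c}{k+1}\log\Big(1+\frac{\rho}{k}\Big).$$
The rate improves from $1/\sqrt k$ to $1/k$. The dependence on $\rho$ becomes logarithmic, and it leaves the leading term once $k\gg\rho$.

The method views each head as casting a random vote for a label. We score the vote counts with a discretized version of the misfit, and replace heads one at a time while the score improves. The unknown target is itself a candidate replacement. When no replacement helps, the error is therefore at most a leave-one-out average over $k+1$ heads, and the weak model cancels from this average.

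A change of objective is necessary. We show that minimizing the misfit itself has error $O(c\sqrt\rho/k)$, which already answers the questions of [14]. However, it can have constant error on instances where our method has error $O(\log k/k)$ (Theorem 4.3). We finish with a variant that applies to unregularized classes (Theorem 4.4).

## 2 Related Work

Weak-to-strong generalization has been analyzed through expansion properties of the data [10], benign overfitting [17] and random feature models [12], among other approaches. We follow the misfit-based approach of [5, 14], which for KL rests on Csiszár's Pythagorean inequality [7]. Yao et al. [19] independently proved the convex-class inequality for reverse KL, and extended it to finite samples and misspecified targets. Xu et al. [18] drop convexity and realizability. Their residual depends on the distance between the student and a posterior-mean teacher, and is not a function of the number of heads. We know of no earlier improvement to the $k$-head error term of [14].

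The problem is also one of sparse convex approximation. The proof in [14] samples heads, following Zeevi and Meir [20]. Li and Barron [11] approximate a mixture in KL at rate $1/k$, with a factor logarithmic in a density ratio. They fit one given target, whereas we need one mixture that works for all targets at once. Misfit minus gain, maximized over targets, is the Frank-Wolfe gap of the misfit. Clarkson [6] and Jaggi [9] give $k$-sparse points with gap $O(C/k)$, where $C$ is a curvature constant, and lower bounds of order $1/k$ for quadratics. In our setting $C=O(c\rho)$. A $1/k$ rate with linear dependence on $\rho$ can thus be extracted from their work, but the logarithmic dependence and the exact value cannot.

Several of our tools have precedents. Our objective contains Rosenthal's potential for congestion games [15], extended multilinearly as in [4]. Averaging over single swaps is familiar from proportional approval voting [1]. Leave-one-out symmetrization is classical [8], and also underlies the analysis of Laplace smoothing (see [13]). The upper bound in Theorem 4.3 adapts the argument of dropping one point and adding another from [2, 6], using the pairwise rounding step of [16].

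## 3 Preliminaries

### 3.1 Weak-to-strong Generalization

We use the setting of [14]. The input $X$ has finite support $\mathcal X$, and there are $c\ge2$ classes. A *model* maps $\mathcal X$ to probability vectors on $[c]$ with positive entries. We absorb the fixed representations into the models. Thus $w$ denotes the weak model ($f_w\circ h_w$ in [14]), and $\mathcal F$ denotes the class of strong models, or *heads* ($\mathcal F\circ h_s$ in [14]). The learner knows $w$, $\mathcal F$ and the law of $X$, but not the target model $g$. Nothing further is assumed about $w$.

### 3.2 Notation

We write $\mathrm{co}\,\mathcal F$ for the convex hull of $\mathcal F$, and $\mathrm{co}^k\mathcal F$ for the convex combinations of at most $k$ heads. The standard basis of $\mathbb R^c$ is $e_1,\dots,e_c$, and $\mathbf 1$ is the all-ones vector. The set $\mathcal N_m$ consists of the nonnegative integer vectors in $\mathbb R^c$ with sum $m$. Logarithms are natural, and $\mathrm{XE}(p\|q)=-\sum_y p_y\log q_y$. We often omit the argument $X$ inside expectations.

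### 3.3 Bregman Divergences

Let $\psi(p)=\sum_y\varphi(p_y)$, where $\varphi$ is strictly convex and $C^1$ on $(0,1)$, and put $\ell=\varphi'$. Define
$$D_\psi(p,q)=\psi(p)-\psi(q)-\sum_y(p_y-q_y)\ell(q_y),\qquad \mathcal D(f,f')=\mathbb E\,D_\psi(f(X),f'(X)).$$

**Definition 3.1.** $D_\psi$ is *admissible* if $\ell(t)$ is concave and $t\,\ell(t)$ is convex.

Examples are the KL divergence ($\ell=\log$), the squared loss ($\ell(t)=2t$), and the divergences with $\varphi(t)=t^\alpha$ for $1<\alpha\le2$.

The *deficit* of a model $f$ on a target $g$ is its misfit minus its gain:
$$\Delta(f,g):=\mathcal D(f,w)-\big[\mathcal D(g,w)-\mathcal D(g,f)\big].$$
A misfit-gain inequality is an upper bound on the deficit. For KL, the bracket equals $\mathbb E\,\mathrm{XE}(g\|w)-\mathbb E\,\mathrm{XE}(g\|f)$. Expanding the three divergences gives the usual law of cosines.

**Fact 3.2.** $\Delta(f,g)=\mathbb E\,d_X(f(X),g(X))$, where
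$$d_x(p,p'):=\sum_y(p_y-p'_y)\big(\ell(p_y)-\ell(w_y(x))\big).$$
The function $d_x$ is affine in $p'$. If $D_\psi$ is admissible, it is convex in $p$.

In particular, a deficit bound for all $g\in\mathcal F$ extends to all $g\in\mathrm{co}\,\mathcal F$.

### 3.4 Floors, Votes and Stability

A *floor* for $\mathcal F$ is a map $a:\mathcal X\to(0,1)^c$ with $f_y(x)\ge a_y(x)$ for all $f\in\mathcal F$, $x$ and $y$. Fix an input $x$, suppress it from the notation, and set
$$\theta=1-\sum_y a_y,\qquad v_y=a+\theta e_y .$$
Each head can be written as $f=a+\theta u$ for a probability vector $u$; if $\theta=0$, take $u$ uniform. A *vote* of $f$ is a random label $Y\sim u$, so that $\mathbb E\,v_Y=f$.

For $0\le j\le k$, let $s_y(j)=\ell(a_y+\theta j/k)-\ell(w_y)$. Define
$$G(N)=\theta\sum_y\sum_{j=0}^{N_y-1}s_y(j),\qquad A(N)=G(N)+\frac{\theta}{k}\sum_y N_y\,s_y(N_y).$$
Here $G$ is defined on $\mathcal N_k\cup\mathcal N_{k+1}$, and $A$ on $\mathcal N_k$. Our training objective is
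$$J(f_1,\dots,f_k)=\mathbb E\,A(e_{Y_1}+\dots+e_{Y_k}),\tag{1}$$
where, given $X$, the $Y_i$ are independent votes of the $f_i$. It does not involve the target. For intuition, $G(N)/k$ is a Riemann sum for $D_\psi(a+\theta N/k,\,w)-D_\psi(a,w)$.

**Definition 3.3.** A tuple in $\mathcal F^k$, with repetitions allowed, is *$\delta$-stable* for an objective if no replacement of one entry by a member of $\mathcal F$ lowers the objective by more than $\delta$.

Any tuple within $\delta$ of the infimum is $\delta$-stable. Our objectives are bounded, so $\delta$-stable tuples exist for every $\delta>0$.

## 4 Main Results

The optimal error term is the following function of the floor:
$$V_k(a):=\max_{n\in\mathcal N_{k+1}}\ \theta\sum_{y:\,1\le n_y\le k}\frac{n_y(k+1-n_y)}{k(k+1)}\left[\ell\Big(a_y+\frac{\theta n_y}{k}\Big)-\ell\Big(a_y+\frac{\theta(n_y-1)}{k}\Big)\right].\tag{2}$$

**Theorem 4.1 (Optimal Bregman Misfit-Gain Inequality).** *Let $D_\psi$ be admissible, $k\ge1$ and $\delta\ge0$. Assume:*

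1. *(Realizability) $g\in\mathrm{co}\,\mathcal F$.*
2. *(Floor) $a$ is a floor for $\mathcal F$.*

*If $(f_1,\dots,f_k)$ is $\delta$-stable for $J$, then $f_s=\frac1k\sum_i f_i$ satisfies*
$$\mathcal D(g,f_s)\le\mathcal D(g,w)-\mathcal D(f_s,w)+\mathbb E\,V_k(a(X))+\delta .$$

*Conversely, let $\mu$ be any finitely supported distribution on $\{a\in(0,1)^c:\sum_y a_y\le1\}$. There are an input distribution, a weak model, and a class $\mathcal F$ with a floor $a(X)\sim\mu$, such that every $f\in\mathrm{co}^k\mathcal F$ has $\Delta(f,g)\ge\mathbb E\,V_k(a(X))$ for some $g\in\mathcal F$.*

*Proof Sketch.* By convexity, replacing the heads and the target by their votes can only increase the expected deficit. If the heads produce counts $N$ and the target votes $z$, the deficit is exactly $A(N)-G(N+e_z)$. The second term is symmetric in all $k+1$ voters. Stability bounds the expectation of the first by its average over the choice of which voter is left out. The resulting symmetric expression is the one maximized in (2). For the converse, we take $k+1$ heads whose votes are a random arrangement of a maximizing $n$. The full proof is in Appendix A.1. ∎

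Unequal weights therefore bring no advantage in the worst case. Specializing to KL gives our improvement of the main theorem of [14].

**Corollary 4.2 (Cross-Entropy Misfit-Gain Inequality).** *Assume:*

1. *(Realizability) $g\in\mathrm{co}\,\mathcal F$.*
2. *(Regularization) $\max_y\mathbb E[\sup_{f\in\mathcal F}1/f_y(X)]\le\rho<\infty$.*

*Define $J$ using $\ell=\log$ and $a_y(x)=\inf_{f\in\mathcal F}f_y(x)$. Then the average $f_s$ of any $\delta$-stable $k$-tuple satisfies*
$$\mathbb E\,\mathrm{XE}(g\|f_s)\le\mathbb E\,\mathrm{XE}(g\|w)-\mathbb E\,D_{\rm KL}(f_s\|w)+\frac{c-1}{k}+\frac{c}{k+1}\log\Big(1+\frac\rho k\Big)+\delta .$$

*Conversely, let $k\ge c$ and $\rho\ge2c$, and put $\theta=1-c/\rho$. There is an instance satisfying hypothesis 2 on which every $f\in\mathrm{co}^k\mathcal F$ has, for some $g\in\mathcal F$, deficit at least*
$$\theta\max\left\{\frac{c-1}{c}\log\Big(1+\frac{\theta c}{k}\Big),\ \frac{c-1}{k+1}\log\Big(1+\frac{\theta\rho}{k}\Big)\right\}\ \ge\ \frac{c}{24k}\Big(1+\log\Big(1+\frac\rho k\Big)\Big).\tag{3}$$

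The proof, in Appendix A.2, consists of estimating (2). When $c/\rho\to0$ and $\rho/k\to0$, the two bounds show that the optimal error is $(1+o(1))\frac{c-1}{k}$.

These results need only local optimality. Let $B=\mathbb E\max_{y,j}|s_y(j)|$. Since $|J|\le(k+1)B$, repeatedly making swaps that improve $J$ by more than $\delta$ reaches a $\delta$-stable tuple within $2(k+1)B/\delta$ swaps. The objective is affine in each head, so the best replacement for a head is found by one linear minimization over $\mathcal F$. Moreover, $A(N)$ is a sum of functions of the individual counts $N_y$, and each count is a sum of independent Bernoulli variables. Given the floor, $J$ can thus be evaluated exactly in $O(ck^2)$ operations per input.

We next turn to the estimator of [14], which minimizes the misfit itself. Its error is governed by
$$\kappa:=\mathbb E\Big[\max_y\sup_{f\in\mathcal F}1/f_y(X)\Big]\le c\rho .$$

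**Theorem 4.3 (The Error of Misfit Minimization).** *Let $\mathcal D$ be the expected KL divergence, $k\ge2$ and $r=\min(c,k)$. Under the hypotheses of Corollary 4.2, every $f_s\in\mathrm{co}^k\mathcal F$ with*
$$\mathcal D(f_s,w)\le\inf_{f\in\mathrm{co}^k\mathcal F}\mathcal D(f,w)+\delta\tag{4}$$
*satisfies*
$$\Delta(f_s,g)\le3\log\Big(1+\sqrt{\kappa\,(2r/k^2+\delta)}\Big)+\delta .$$

*Conversely, for every $K\ge2c$ there are an instance whose heads predict only probabilities at least $1/K$, and a target $g\in\mathcal F$, such that every $f_s\in\mathrm{co}^k\mathcal F$ satisfying (4) with $\delta<r/(1024k^2)$ has*
$$\Delta(f_s,g)\ge\frac14\log\Big(1+\frac{\sqrt{rK}}{32k}\Big).$$

*Proof Sketch.* Some two heads can be merged at a cost of at most $2r/k^2$ in misfit. This frees a slot for the target, so moving toward the target cannot lower the misfit by much more than that. For the converse, the target corrects a very small probability. The correction matters for the loss, but lowers the misfit too little to earn a slot. See Appendix A.3. ∎

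For $\delta\le1/k^2$ the upper bound is $O(c\sqrt\rho/k)$. Since $\rho\ge c$, this is of smaller order than the bound $O(\rho\sqrt{c/k})$ suggested in [14], for the same estimator. On the other hand, take $c=2$ and $K=k^2$. Misfit minimization then has deficit above $0.01$ for every $k\ge2$, while Corollary 4.2 gives $O(\log k/k)$ on the same instance.

By (3), no mixture of $k$ heads admits an error term independent of $\rho$. One can be obtained by stepping slightly outside $\mathrm{co}^k\mathcal F$. For a tuple of heads, let $S=\sum_i f_i$ and define
$$\Phi(S)=\mathbb E\sum_y\big[\log\Gamma(1+S_y)-S_y\log w_y\big].$$
Up to a constant, this is the negative multinomial log-likelihood of the fractional counts $S$ under the weak model.

**Theorem 4.4 (Misfit-Gain Inequality without Regularization).** *Let $\mathcal F$ be any class of models and let $g\in\mathrm{co}\,\mathcal F$. Suppose $(f_1,\dots,f_k)$ is $\delta$-stable for $\Phi$. Put $f_s=S/k$ and $\tilde f_s=(S+\mathbf 1)/(k+c)$. Then*
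$$\mathbb E\,\mathrm{XE}(g\|\tilde f_s)\le\mathbb E\,\mathrm{XE}(g\|w)-\mathbb E\,D_{\rm KL}(f_s\|w)+\log\Big(1+\frac ck\Big)+\delta .$$

The proof is in Appendix A.4. Here we predict with the smoothed mixture and measure the misfit of the unsmoothed one. That misfit is still observable, and it is at least the infimum of the misfit over all of $\mathrm{co}\,\mathcal F$. The theorem covers logistic regression with unconstrained weights, for which $\rho=\infty$.

## 5 Conclusion and Future Work

For a given floor, the worst-case price of using $k$ heads in place of the full convex hull is exactly $\mathbb E\,V_k(a(X))$. Several questions remain. Like the theorems of [14], ours concern population quantities and realizable targets. How many weak labels are needed to find a stable tuple? Our lower bounds use specially built classes. Do low-dimensional linear probes allow a faster rate? The potential $G$ relies on the separability of $\psi$. Is there an exact formula for non-separable generators? Finally, we have run no experiments, and it would be useful to compare $J$ and $\Phi$ with reverse KL training in practice.

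## References

[1] H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández, P. Skowron. On the complexity of extended and proportional justified representation. AAAI, 2018.

[2] M. Bădoiu, K. Clarkson. Optimal core-sets for balls. *Computational Geometry*, 2008.

[3] C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. arXiv:2312.09390, 2023.

[4] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

[5] M. Charikar, C. Pabbaraju, K. Shiragur. Quantifying the gain in weak-to-strong generalization. NeurIPS, 2024.

[6] K. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Transactions on Algorithms*, 2010.

[7] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.

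[8] D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.

[9] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. ICML, 2013.

[10] H. Lang, D. Sontag, A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. NeurIPS, 2024.

[11] J. Li, A. Barron. Mixture density estimation. NIPS, 1999.

[12] M. Medvedev, K. Lyu, D. Yu, S. Arora, Z. Li, N. Srebro. Weak-to-strong generalization even in random feature networks, provably. ICML, 2025.

[13] J. Mourtada, S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

[14] A. Mulgund, C. Pabbaraju. Relating misfit to gain in weak-to-strong generalization beyond the squared loss. ICML, 2025. arXiv:2501.19105.

[15] R. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 1973.

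[16] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. FOCS, 2001.

[17] D. Wu, A. Sahai. Provable weak-to-strong generalization via benign overfitting. ICLR, 2025.

[18] G. Xu, W. Yao, Z. Wang, Y. Liu. Weak-to-strong generalization via Bregman bias-variance decomposition. ICML, 2026. arXiv:2505.24313.

[19] W. Yao, W. Yang, Z. Wang, Y. Lin, Y. Liu. Revisiting weak-to-strong generalization in theory and practice: Reverse KL vs. forward KL. arXiv:2502.11107, 2025.

[20] A. Zeevi, R. Meir. Density estimation through convex combinations of densities: Approximation and estimation bounds. *Neural Networks*, 1997.

## A Appendix

### A.1 Proof of Theorem 4.1

We begin with two identities at a fixed input, and write $d$ for $d_x$. For $N\in\mathcal N_k$, let $q(N)=a+\theta N/k$. Let $W(a,n)$ denote the expression maximized in (2).

**Lemma A.1.** *For $N\in\mathcal N_k$ and $z\in[c]$, we have $d(q(N),v_z)=A(N)-G(N+e_z)$.*

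*Proof.* Since $q(N)-v_z=\theta(N/k-e_z)$,
$$d(q(N),v_z)=\frac\theta k\sum_yN_ys_y(N_y)-\theta s_z(N_z).$$
The first term is $A(N)-G(N)$, and $\theta s_z(N_z)=G(N+e_z)-G(N)$. ∎

**Lemma A.2.** *Let $z_0,\dots,z_k\in[c]$ and $n=\sum_{i=0}^k e_{z_i}$. Then*
$$\frac1{k+1}\sum_{i=0}^k d\big(q(n-e_{z_i}),v_{z_i}\big)=W(a,n).$$

*Proof.* Consider the contribution of coordinate $y$ to the sum. Each of the $n_y$ indices with $z_i=y$ contributes
$$\theta\Big(\frac{n_y-1}{k}-1\Big)s_y(n_y-1)=-\theta\,\frac{k+1-n_y}{k}\,s_y(n_y-1).$$
Each of the other $k+1-n_y$ indices contributes $\theta\frac{n_y}{k}s_y(n_y)$. The total is zero if $n_y\in\{0,k+1\}$. Otherwise it is
$$\theta\,\frac{n_y(k+1-n_y)}{k}\big[s_y(n_y)-s_y(n_y-1)\big].$$
The term $\ell(w_y)$ cancels in the bracket. Summing over $y$ and dividing by $k+1$ gives $W(a,n)$. ∎

*Proof of the upper bound.* By Fact 3.2 we may assume $g\in\mathcal F$. Put $f_0=g$. Given $X$, let $Y_0,\dots,Y_k$ be independent votes of $f_0,\dots,f_k$, and set
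$$n=\sum_{i=0}^ke_{Y_i},\qquad J_i=\mathbb E\,A(n-e_{Y_i}).$$
Then $J_0=J(f_1,\dots,f_k)$. For $i\ge1$, $J_i$ is the objective after $f_i$ is replaced by $g$. Stability gives $J_0\le J_i+\delta$ for all $i$.

Given $X$, the vectors $q(n-e_{Y_0})$ and $v_{Y_0}$ are independent, with means $f_s(X)$ and $g(X)$. Since $d$ is convex in its first argument and affine in its second,
$$
\begin{aligned}
\Delta(f_s,g)&\le\mathbb E\,d\big(q(n-e_{Y_0}),v_{Y_0}\big)&&\text{(Jensen)}\\
&=J_0-\mathbb E\,G(n)&&\text{(Lemma A.1)}\\
&\le\frac1{k+1}\sum_{i=0}^k\big[J_i-\mathbb E\,G(n)\big]+\delta&&\text{(stability)}\\
&=\mathbb E\,\frac1{k+1}\sum_{i=0}^k d\big(q(n-e_{Y_i}),v_{Y_i}\big)+\delta&&\text{(Lemma A.1)}\\
&=\mathbb E\,W(a(X),n)+\delta&&\text{(Lemma A.2)}.
\end{aligned}
$$
Finally, $W(a,n)\le V_k(a)$ by definition. ∎

*Proof of the converse.* For each $a$ in the support of $\mu$, fix a maximizer $n(a)$ in (2). Let $X=(a,\tau)$, where $a\sim\mu$ and $\tau$ is uniform among the maps $\{0,\dots,k\}\to[c]$ that take each value $y$ exactly $n_y(a)$ times. Define
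$$w\equiv\mathbf 1/c,\qquad f_i(a,\tau)=a+\theta e_{\tau(i)},\qquad\mathcal F=\{f_0,\dots,f_k\}.$$
Then $a$ is a floor. Permuting the domain of $\tau$ preserves the law of $X$, fixes $w$, and permutes the heads.

Any $f\in\mathrm{co}^k\mathcal F$ can be written as $\sum_{i\ne j}\lambda_if_i$ for some $j$. The map $\lambda\mapsto\Delta(\sum_{i\ne j}\lambda_if_i,\,f_j)$ is convex by Fact 3.2, and it is invariant under permutations of $\lambda$. It is therefore minimized at uniform weights:
$$\Delta(f,f_j)\ge\Delta\Big(\frac1k\sum_{i\ne j}f_i,\ f_j\Big).$$
By symmetry, the right side does not depend on $j$, so it equals its average over $j$. By Lemma A.2, that average is $\mathbb E\,W(a,n(a))=\mathbb E\,V_k(a)$. Take $g=f_j$. ∎

### A.2 Proof of Corollary 4.2

Let $\ell=\log$. If $\theta=0$, then $V_k(a)=0$. Otherwise the bracket in (2) equals $h_y(n_y)$, where
$$h_y(j)=\log\Big(1+\frac{1}{ka_y/\theta+j-1}\Big),\qquad j\ge1 .$$

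*Upper bound.* Regularization ensures that $a_y(x)=\inf_f f_y(x)$ is positive, with $\mathbb E[1/a_y]\le\rho$. The inequality $\log(1+t)\le t$ gives $(j-1)h_y(j)\le1$. Also $h_y(j)\le h_y(1)\le\log(1+1/(ka_y))$. Hence
$$j\,h_y(j)\le1+\log\Big(1+\frac1{ka_y}\Big).$$
For $n\in\mathcal N_{k+1}$ we have $\sum_y(k+1-n_y)=(c-1)(k+1)$, and $k+1-n_y\le k$ whenever $n_y\ge1$. Together with $\theta\le1$, these give
$$V_k(a)\le\frac{c-1}{k}+\frac1{k+1}\sum_y\log\Big(1+\frac1{ka_y}\Big).$$
By Jensen's inequality, each logarithm has expectation at most $\log(1+\rho/k)$. Now apply Theorem 4.1.

*Lower bound.* Apply the converse in Theorem 4.1 with the constant floor $a=\mathbf 1/\rho$, for which $\theta=1-c/\rho\ge1/2$. It remains to bound $V_k(a)$ from below. Choosing $n=(1,\dots,1,k+2-c)$ and keeping the first $c-1$ terms gives
$$V_k(a)\ge\theta\,\frac{c-1}{k+1}\log\Big(1+\frac{\theta\rho}{k}\Big).\tag{5}$$

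Next, let $n$ be multinomial with $k+1$ trials and uniform probabilities, and let $Z\sim\mathrm{Bin}(k-1,1/c)$. The identity $j(k+1-j)\binom{k+1}{j}=k(k+1)\binom{k-1}{j-1}$ gives
$$V_k(a)\ge\mathbb E\,W(a,n)=\theta\,\frac{c-1}{c}\,\mathbb E\log\Big(1+\frac{\theta}{k/\rho+\theta Z}\Big).$$
The logarithm is convex and decreasing in $Z$. Since $\mathbb EZ\le k/c$ and $k/\rho+\theta k/c=k/c$,
$$V_k(a)\ge\theta\,\frac{c-1}{c}\log\Big(1+\frac{\theta c}{k}\Big).\tag{6}$$

For the last inequality in (3), use $k\ge c\ge2$ and $\theta\ge1/2$. The right side of (6) is at least $\frac14\log(1+\frac c{2k})\ge\frac c{12k}$. Since $\frac{c-1}{k+1}\ge\frac c{3k}$ and $\log(1+t/2)\ge\frac12\log(1+t)$, the right side of (5) is at least $\frac c{12k}\log(1+\rho/k)$. The maximum of the two is at least their average. ∎

### A.3 Proof of Theorem 4.3

Write $L(f)=\mathcal D(f,w)$. We first show that removing a head is cheap.

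**Lemma A.3.** *For $k\ge2$ and $f\in\mathrm{co}^k\mathcal F$, there is a random $f'\in\mathrm{co}^{k-1}\mathcal F$ with mean $f$ and $\mathbb E\,\mathcal D(f',f)\le2r/k^2$.*

*Proof.* Write $f=\sum_{i=1}^k\lambda_if_i$ with all $\lambda_i>0$, repeating heads if needed. To *merge* $i$ and $j$, give their combined weight to $f_i$ with probability $\lambda_i/(\lambda_i+\lambda_j)$, and to $f_j$ otherwise. The result $f'$ lies in $\mathrm{co}^{k-1}\mathcal F$ and has mean $f$.

Suppose first that $c\le k$, and let $\|h\|^2=\mathbb E\sum_yh_y^2/f_y$. Since KL is at most $\chi^2$,
$$\mathbb E\,\mathcal D(f',f)\le\mathbb E\|f'-f\|^2=\lambda_i\lambda_j\|f_i-f_j\|^2 .$$
We have $\sum_i\lambda_if_{i,y}^2\le f_y$ and $\|f\|^2=1$, so
$$\sum_{i<j}\lambda_i\lambda_j\|f_i-f_j\|^2=\sum_i\lambda_i\|f_i\|^2-\|f\|^2\le c-1 .$$
Some pair therefore costs at most $\frac{2(c-1)}{k(k-1)}\le\frac{2c}{k^2}$.

If $c>k$, merge the two lightest heads, so that $\lambda_i+\lambda_j\le2/k$. Let $\lambda'$ be the new weight vector. The log-sum inequality gives $\mathcal D(f',f)\le D_{\rm KL}(\lambda'\|\lambda)$. The expectation of the right side is $\lambda_i+\lambda_j$ times a binary entropy, and hence at most $2/k=2r/k^2$. ∎

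*Proof of the upper bound.* We may assume $g\in\mathcal F$. Let $f=f_s$ and $\sigma=2r/k^2$, and take $f'$ from Lemma A.3. For $\eta\in(0,1)$, the random model $f''=(1-\eta)f'+\eta g$ lies in $\mathrm{co}^k\mathcal F$ and has mean $m=(1-\eta)f+\eta g$.

By the definition of the deficit, $L(f'')=L(m)+\mathcal D(f'',m)-\Delta(m,f'')$. The last term has mean zero by Fact 3.2. Joint convexity of KL gives $\mathcal D(f'',m)\le(1-\eta)\mathcal D(f',f)$. Hence (4) implies
$$L(f)-\delta\le\mathbb E\,L(f'')\le L(m)+(1-\eta)\sigma .\tag{7}$$
Since $\Delta(f,m)=\eta\Delta(f,g)$, we also have
$$L(m)=L(f)+\mathcal D(m,f)-\eta\,\Delta(f,g).\tag{8}$$
Splitting $m$ into its two parts and applying Jensen's inequality,
$$\mathcal D(m,f)=-(1-\eta)\mathcal D(f,m)+\eta\,\mathbb E\sum_yg_y\log\frac{m_y}{f_y}\le\eta\log\mathbb E\sum_y\frac{g_ym_y}{f_y}\le\eta\log(1+\eta\kappa).\tag{9}$$

Let $t=\eta/(1-\eta)$, which ranges over $(0,\infty)$ and satisfies $t\ge\eta$. Combining (7), (8) and (9) gives
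$$\Delta(f,g)\le\delta+\frac{\sigma+\delta}{t}+\log(1+t\kappa).$$
Put $z=\sqrt{\kappa(\sigma+\delta)}$ and choose $t=z(1+z)/\kappa$. The last two terms become
$$\frac z{1+z}+\log(1+z+z^2)\le3\log(1+z).\qquad∎$$

*Proof of the converse.* Set
$$\gamma=1/K,\qquad\theta=1-c\gamma\ge\tfrac12,\qquad v_y=\gamma\mathbf 1+\theta e_y,\qquad t=\frac{\sqrt{\gamma r}}{32k}\le\frac1{64}.$$
Choose $N\in\mathcal N_k$ supported on $[r]$, with $N_y\ge\lfloor k/r\rfloor$ for $y\le r$. Put $\pi=N/k$ and $p=\gamma\mathbf 1+\theta\pi$. For $y\le r$ we have $\pi_y\ge1/(2r)\ge\gamma$, and so $p_y\le2\pi_y$.

With probability $1/2$, let $X$ be a special point $\star$. Otherwise, let $X$ be a uniformly random map $\tau:[k]\to[r]$ that takes each value $y$ exactly $N_y$ times. Let $\mathcal F=\{g,f_1,\dots,f_k\}$, with the following values.

| Input | $f_i$ | $g$ | $w$ |
|---|---|---|---|
| $\tau$ | $v_{\tau(i)}$ | $p$ | $p$ |
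| $\star$ | $v_2$ | $v_1$ | $v_2+t(e_1-e_2)$ |

The average $\bar f=\frac1k\sum_if_i$ equals $p$ at every $\tau$. Bounding KL by $\chi^2$ at $\star$ gives
$$2L(\bar f)\le\frac{t^2}{\gamma+t}+\frac{t^2}{\gamma+\theta-t}\le\frac{2t^2}{\gamma}=\frac r{512k^2}.\tag{10}$$

We claim that every mixture of at most $k$ heads that gives $g$ a weight $\eta>0$ satisfies
$$2L(f)\ge\frac r{256k^2}.\tag{11}$$
If $\eta\ge1/2$, the first coordinates of $f(\star)$ and $w(\star)$ differ by $\eta\theta-t\ge1/8$. Pinsker's inequality gives $2L(f)\ge1/32$, which implies (11).

Suppose instead that $\eta<1/2$. Write $f=\eta g+(1-\eta)h$, where $h$ is a mixture of $\{f_i:i\ne j\}$ for some $j$. We have $2L(f)\ge\mathbb E_\tau D_{\rm KL}(f(\tau)\|p)$. The right side is convex and symmetric in the weights of $h$, so it suffices to bound it for uniform weights. In that case
$$f(\tau)=p+\beta\,(p-v_{\tau(j)}),\qquad\beta=\frac{1-\eta}{k-1}\in\Big[\frac1{2k},1\Big],$$
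and so $f(\tau)\le2p$ coordinatewise. The second derivative of $s\log s$ is at least $1/(2p_y)$ on $(0,2p_y]$. Taylor's theorem therefore gives
$$\mathbb E_\tau D_{\rm KL}(f(\tau)\|p)\ge\frac{\beta^2}{4}\sum_{y\le r}\frac{\theta^2\pi_y(1-\pi_y)}{p_y}\ge\frac1{16k^2}\cdot\frac{r-1}{8}\ge\frac r{256k^2}.$$
This proves (11).

By (10) and (11), any $f_s$ satisfying (4) with $\delta<r/(1024k^2)$ gives no weight to $g$. Thus $f_s(\star)=v_2$. At each $\tau$ we have $g=w$, so the pointwise deficit is a sum of two divergences and is nonnegative. At $\star$ it equals
$$\theta\Big[\log\frac{\gamma+t}{\gamma}+\log\frac{\gamma+\theta}{\gamma+\theta-t}\Big]\ge\frac12\log\Big(1+\frac t\gamma\Big).$$
The result follows, since $\star$ has probability $1/2$ and $t/\gamma=\sqrt{rK}/(32k)$. ∎

### A.4 Proof of Theorem 4.4

We use a form of the classical Wendel-Gautschi inequality.

**Lemma A.4.** *For $t\ge0$ and $0<s\le1$,*
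$$s\log(t+s)\le\log\Gamma(1+t+s)-\log\Gamma(1+t)\le s\log(1+t).$$

*Proof.* The function $\log\Gamma$ is convex. Its secant slope on $[1+t,\,1+t+s]$ therefore lies between its secant slopes on $[t+s,\,1+t+s]$ and $[1+t,\,2+t]$. These are $\log(t+s)$ and $\log(1+t)$. ∎

*Proof of Theorem 4.4.* Both sides of the claimed inequality are affine in $g$, so we may assume $g\in\mathcal F$. Fix $i$ and let $T=S-f_i$, so that $0\le T\le S$. Applying Lemma A.4 in each coordinate,
$$\Phi(S)-\Phi(T)\ge\mathbb E\sum_yf_{i,y}\log\frac{S_y}{w_y},\qquad\Phi(T+g)-\Phi(T)\le\mathbb E\sum_yg_y\log\frac{1+S_y}{w_y}.$$
Stability gives $\Phi(S)\le\Phi(T+g)+\delta$. Hence
$$\mathbb E\sum_yf_{i,y}\log\frac{S_y}{w_y}\le\mathbb E\sum_yg_y\log\frac{1+S_y}{w_y}+\delta .$$
Average over $i$, and substitute $S=kf_s$ on the left and $S+\mathbf 1=(k+c)\tilde f_s$ on the right. This yields
$$\mathbb E\,D_{\rm KL}(f_s\|w)+\log k\le\mathbb E\,\mathrm{XE}(g\|w)-\mathbb E\,\mathrm{XE}(g\|\tilde f_s)+\log(k+c)+\delta,$$
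which rearranges to the claim. ∎
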